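\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{prb}[theorem]{Problem}
\newtheorem{rmk}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bilin}[1]{\langle#1\rangle}
\newcommand{\RR}{{\mathbb{R}}}
\newcommand{\EE}{{\mathbb{E}}}

\begin{document}

\title[Gaussian Mixtures and a Random Rotation]{A Random Rotation Recovers the Shape of a Gaussian Mixture from its Distribution of Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $\rho$ be a finite mixture of Gaussians on $\RR^d$ with identity covariance, and let $\Delta$ be the squared distance between two independent samples of $\rho$. Boutin, King and Walther proved that, for generic means, the law of $\Delta$ determines $\rho$ up to a rigid motion. We give a short proof. After the difference of the two samples is rotated at random, its whole law is known from that of $\Delta$, and the Gaussian noise can be divided out of its characteristic function. No moment generating function, series expansion or inversion of power sums is needed. We also treat distances given by a symmetric bilinear form.
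\end{abstract}
\maketitle

\section{Introduction}

Boutin and Kemper \cite{BK} showed that $k\ge d+2$ generic points of $\RR^d$ can be recovered, up to order and a rigid motion, from the multiset of their pairwise distances. When the points are observed with noise, it is natural to replace them by a Gaussian mixture, and to replace the multiset by the law of the distance between two samples. That this law still determines the generic shape was shown for planar mixtures by Santos-Villalobos and Boutin \cite{SB}, and in every dimension by Boutin, King and Walther \cite{BKW}.

The work in \cite{BKW} lies in removing the noise. There, one computes the moment generating function of a noncentral chi-square variable and expands it in a series whose coefficients are power sums of the squared distances between the means. One then inverts the power sums, which for unequal weights takes a Hankel system and its Vandermonde factorization. The last steps could be shortened with the linear independence of exponentials, but that argument would still rest on the explicit chi-square transform.

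This paper replaces all of these steps by one observation. A random rotation of the difference of two samples erases its direction, which we do not know, and changes neither the law of the noise nor the distance between the underlying means. The result is the one-line identity \eqref{eq:key}. The only tools are the uniform measure on the orthogonal group and the fact that a characteristic function determines a law.

The ingredients are classical. Passing between the law of a length and a rotation invariant law underlies Kingman's radial characteristic function \cite{Kin}, and for $d=3$ the identity \eqref{eq:key} is a form of Debye's scattering formula \cite{Deb}. Cancelling a nonvanishing characteristic function is the usual way to identify a location mixture; compare \cite{Tei}. Our contribution is to apply them to the present problem.

In what follows we prove Theorems 3.1 and 4.1 of \cite{BKW}, under the same numbers. Both assume that the means are reconstructible from their distances. The last section deduces the statement for generic means and bilinear forms. That step uses the theorem of Boutin and Kemper, which is quoted in \cite{BKW}; we include a proof for completeness.

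\section{Problem Statement}

Fix $d\ge1$. By a \emph{mixture with $k$ components} we mean a density
\[
\rho(x)=\sum_{i=1}^k \frac{\pi_i}{(2\pi)^{d/2}}\,e^{-\frac12\norm{x-\mu_i}^2},
\qquad \mu_i\in\RR^d,\quad \pi_i>0,\quad \sum_{i=1}^k\pi_i=1 .
\]
Its \emph{distribution of distances} $r(\Delta)$ is the density of $\Delta=\norm{x_1-x_2}^2$, where $x_1,x_2$ are independent samples of $\rho$. A bar marks the data of a second mixture $\bar\rho$. We say that $\rho$ and $\bar\rho$ have \emph{the same shape} if $\rho(x)=\bar\rho(g\cdot x)$ for some $g$ in the Euclidean group $E(d)$, which includes reflections.

The \emph{distances} of $\mu=(\mu_1,\dots,\mu_k)$ are the $\binom k2$ numbers $\norm{\mu_i-\mu_j}$, $i<j$. We call $\mu$ \emph{reconstructible} if every $k$-tuple in $\RR^d$ with the same multiset of distances is obtained from $\mu$ by a relabeling and a rigid motion.

\begin{prb}[\cite{BKW}]
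Find conditions under which two mixtures with the same distribution of distances must have the same shape.
\end{prb}

The noiseless counterpart of $r(\Delta)$ is the function
\[
w(s)=\sum_{(i,j)\,:\ \norm{\mu_i-\mu_j}=s}\pi_i\pi_j,\qquad s\ge 0,
\]
where the sum runs over ordered pairs and $i=j$ is allowed.

\section{The Case of Equal Weights}

\begin{theorem}\label{thm:equal}
Let $\rho$ and $\bar\rho$ be mixtures with $k$ components, all of weight $1/k$, and suppose that the means of $\rho$ are reconstructible. If $\rho$ and $\bar\rho$ have the same distribution of distances, then they have the same shape.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:key} below, $w=\bar w$. The number $k^2w(s)$ counts the ordered pairs of means at distance $s$. Discarding the $k$ pairs $(i,i)$ and halving, we see that $\mu$ and $\bar\mu$ have the same multiset of distances. So they agree after a relabeling and a rigid motion.
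\end{proof}

\begin{lemma}\label{lem:key}
For mixtures on $\RR^d$ with any weights and any number of components, $r(\Delta)$ determines $w$.
\end{lemma}

\begin{proof}
A sample of $\rho$ is a randomly chosen mean plus an independent standard normal vector. Hence $x_1-x_2=Y+N$, where $Y$ is the difference of two independently chosen means and $N\sim\mathcal N(0,2I)$ is independent of $Y$. Note that $w(s)$ is the probability that $\norm Y=s$.

Let $R$ be a uniformly distributed element of the orthogonal group $O(d)$, independent of $(Y,N)$. For a fixed vector $v$, the point $Rv$ is uniform on the sphere of radius $\norm v$. So the law of $\Delta=\norm{Y+N}^2$ determines the law of $R(Y+N)$. Conditionally on $R$ and $Y$, the vector $RN$ still has the law $\mathcal N(0,2I)$, and therefore
\begin{equation}\label{eq:key}
\EE\, e^{\mathrm i\,\xi\cdot R(Y+N)}=e^{-\norm\xi^2}\;\EE\, e^{\mathrm i\,\xi\cdot RY}
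\qquad\text{for all }\xi\in\RR^d .
\end{equation}
Dividing by $e^{-\norm\xi^2}$ gives the characteristic function of $RY$, hence the law of $RY$, hence that of $\norm{RY}=\norm Y$.
\end{proof}

\begin{rmk}
An equally weighted mixture with distinct means has $w(0)=1/k$. Among such mixtures, $k$ is thus determined by $r(\Delta)$ as well.
\end{rmk}

\section{The Case of Arbitrary Weights}

Here is the main theorem. It is stated in \cite{BKW} for $k\ge d+2$, which implies $k\ge3$.

\begin{theorem}\label{thm:main}
Let $\rho$ be a mixture with $k\ge3$ components whose means are reconstructible and have pairwise distinct distances. Let $\bar\rho$ be any mixture with at most $k$ components. If $\rho$ and $\bar\rho$ have the same distribution of distances, then they have the same shape.
\end{theorem}

\begin{proof}
The $\binom k2$ distances of $\mu$ are distinct. They are also nonzero, since two equal means would be equidistant from a third. By Lemma \ref{lem:key} we have $w=\bar w$, so each of them is a distance of $\bar\mu$. But $\bar\mu$ has at most $\binom k2$ pairs. It therefore has exactly $k$ points and the same multiset of distances as $\mu$. After a relabeling and a rigid motion, $\bar\mu_i=\mu_i$ for all $i$.

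Each distance belongs to a single pair, so evaluating $w=\bar w$ at $\norm{\mu_i-\mu_j}$ gives $\pi_i\pi_j=\bar\pi_i\bar\pi_j$ for all $i\ne j$. Given $i$, choose $j,l$ with $i,j,l$ distinct. Then
\[
\pi_i^2=\frac{(\pi_i\pi_j)(\pi_i\pi_l)}{\pi_j\pi_l}
=\frac{(\bar\pi_i\bar\pi_j)(\bar\pi_i\bar\pi_l)}{\bar\pi_j\bar\pi_l}=\bar\pi_i^2 ,
\]
and $\pi_i=\bar\pi_i$ because the weights are positive.
\end{proof}

If both mixtures satisfy the hypotheses placed on $\rho$, then their numbers of components need not be known: take for $\rho$ the one with more components.

\begin{rmk}
The noise need not be Gaussian. Replace the standard normal law by any fixed $O(d)$-invariant law whose characteristic function $\varphi$ has no zeros. The factor $e^{-\norm\xi^2}$ in \eqref{eq:key} becomes $|\varphi(\xi)|^2$, and both theorems follow as before. This covers isotropic Cauchy noise, for which $\Delta$ does not even have a finite mean.
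\end{rmk}

\begin{rmk}
The law of $\norm{y+N}$ depends only on $\norm y$, so $w$ in turn determines $r(\Delta)$. This makes it easy to test the hypotheses.

Some restriction on $\bar\rho$, implicit in \cite{BKW}, is necessary. On the line, put weights $(4,7,4)/15$ at $0,1,3$, or weights $(8,2,3,2)/15$ at $0,1,2,3$. In both cases $225\,w$ takes the values $81,56,56,32$ at $s=0,1,2,3$.

The assumption of distinct distances cannot simply be dropped, even for $k=3$, contrary to a comment following \cite[Theorem 4.1]{BKW}. On an equilateral triangle, the weights $(1,4,4)/9$ and $(2,2,5)/9$ give the same $w$. Among mixtures with at most two components no assumption is needed. Either $w(0)=1$ and $\rho$ is a single Gaussian, or $w$ gives $\norm{\mu_1-\mu_2}$ and $\pi_1\pi_2$. Since $\pi_1+\pi_2=1$, this fixes the weights up to an exchange, which a reflection realizes.
\end{rmk}

\section{The Case of Generic Means}

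A property holds for \emph{generic} means if it holds off the zero set of a nonzero polynomial on $(\RR^d)^k$. The next statement, which includes the Euclidean case, is \cite[Theorem 4.3]{BKW}. We make explicit the translation, which $\Delta$ cannot detect.

\begin{theorem}\label{thm:generic}
Let $\bilin{-,-}$ be a non-degenerate symmetric bilinear form on $V=\RR^d$, let $k\ge d+2$, and put $\Delta=\bilin{x_1-x_2,x_1-x_2}$. Let $\rho$ and $\bar\rho$ be probability densities of the form
\[
c\sum_{i=1}^k\pi_i\,e^{-\frac12\bilin{x-\mu_i,x-\mu_i}},\qquad c>0,\quad \pi_i>0,\quad\sum_{i=1}^k\pi_i=1,
\]
which give the same law of $\Delta$. If the means of $\rho$ are generic, then $\rho(x)=\bar\rho(hx+b)$ for some $h\in O(V)$ and $b\in V$.
\end{theorem}

\begin{proof}
Diagonalizing the form shows that $\rho$ is integrable only if the form is positive definite. So $\bilin{x,y}=Lx\cdot Ly$ for an invertible matrix $L$, and in the coordinates $Lx$ we are in the Euclidean case. Generic means have pairwise distinct distances, because the squared distances are distinct polynomials in $\mu$. They are reconstructible by Lemma \ref{lem:BK} below. Now apply Theorem \ref{thm:main}.
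\end{proof}

The remaining lemma is \cite[Theorem 2.6]{BK}. Our proof follows the reduction to permutations of pairs in \cite{BK}, and the descent to rank one due to Gkioulekas, Gortler, Theran and Zickler \cite{GGTZ1,GGTZ2}. We use lines where they use singular loci.

\begin{lemma}[Boutin--Kemper]\label{lem:BK}
For $k\ge d+2$, a generic $\mu\in(\RR^d)^k$ is reconstructible.
\end{lemma}

\begin{proof}
Let $S$ be the space of real symmetric matrices of size $k-1$, and let $S_n$ consist of those of rank at most $n$. Let $e_1,\dots,e_{k-1}$ be the standard basis and put $e_k=0$. By polarization, the numbers $(e_i-e_j)^TA(e_i-e_j)$, one for each pair $\{i,j\}$, are linear coordinates for $A\in S$. A permutation $\sigma$ of the pairs acts linearly on $S$ by permuting these coordinates. The Gram matrix $G(\mu)$ of the vectors $\mu_i-\mu_k$, $i<k$, lies in $S_d$ and has coordinates $\norm{\mu_i-\mu_j}^2$.

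Suppose that $\sigma G(\mu)\in S_d$ for all $\mu$. We show in three steps that $\sigma$ comes from a relabeling of the points.

First, $\sigma S_d=S_d$. Every element of $S_d$ has the form $A=\sum_{m=1}^d t_mv_mv_m^T$, and such a sum is some $G(\mu)$ when all $t_m>0$. The minors of $\sigma A$ of size $d+1$ are thus polynomials in the $t_m$ that vanish for positive values, hence for all values. So $\sigma S_d\subseteq S_d$, with equality because $\sigma$ has finite order.

Second, $\sigma S_1=S_1$. By descending induction it suffices to check, for $1\le n\le d$, that $A\in S_n$ lies in $S_{n-1}$ exactly when the matrices $B$ with $A+\RR B\subseteq S_n$ span $S$. If $A\in S_{n-1}$, then every $B=vv^T$ qualifies, and these span $S$. If $A$ has rank $n$, change basis so that $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n,0,\dots,0)$; a zero occurs since $n<k-1$. The coefficient of $t$ in the leading minor of $A+tB$ of size $n+1$ is $\lambda_1\cdots\lambda_nB_{n+1,n+1}$. So all qualifying $B$ lie in a hyperplane.

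Third, call the $k-1$ pairs containing a given index a \emph{star}. Up to sign, the elements of $S_1$ are those with coordinates $(z_i-z_j)^2$ for some $z\in\RR^k$. The indicator of a star is one of them. Its image under $\sigma$ therefore comes from a vector $z$ with $z_i\ne z_j$ for exactly $k-1$ pairs. Let $a$ entries of $z$ equal $z_1$, so that $0<a<k$. The $a(k-a)$ pairs joining these entries to the others are among those $k-1$ pairs. This forces $a\in\{1,k-1\}$, and the image is a star. Thus $\sigma$ permutes the $k$ stars. As $\{i,j\}$ is the only pair common to the stars at $i$ and $j$, it follows that $\sigma$ is a relabeling.

For each $\sigma$ that is not a relabeling, we can now choose a minor of $\sigma G(\mu)$ of size $d+1$ that is a nonzero polynomial in $\mu$. Let $f$ be the product of these minors. Suppose that $f(\mu)\neq0$ and that $\bar\mu$ has the same multiset of distances as $\mu$. Then $\sigma G(\mu)=G(\bar\mu)\in S_d$ for some $\sigma$, which must be a relabeling. After relabeling $\bar\mu$ we have $G(\mu)=G(\bar\mu)$, so an orthogonal map sends each $\mu_i-\mu_k$ to $\bar\mu_i-\bar\mu_k$.
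\end{proof}

\begin{thebibliography}{9}

\bibitem{BK}
M.~Boutin and G.~Kemper.
On reconstructing $n$-point configurations from the distribution of distances or areas.
\emph{Advances in Applied Mathematics}, 32(4):709--735, 2004.
(Theorem 2.6 is Theorem 1.6 in arXiv:math/0304192.)

\bibitem{SB}
H.~J. Santos-Villalobos and M.~Boutin.
Computationally efficient method to compare the shape of planar Gaussian mixtures from point samples.
\emph{Journal of Electronic Imaging}, 21(2):023023, 2012.

\bibitem{BKW}
M.~Boutin, K.~King, and U.~Walther.
The shape of a Gaussian mixture is characterized by the probability density of the distance between two samples.
arXiv:2111.10834, 2021.

\bibitem{Kin}
J.~F.~C. Kingman.
Random walks with spherical symmetry.
\emph{Acta Mathematica}, 109:11--53, 1963.

\bibitem{Deb}
P.~Debye.
Zerstreuung von R\"ontgenstrahlen.
\emph{Annalen der Physik}, 351(6):809--823, 1915.

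\bibitem{Tei}
H.~Teicher.
Identifiability of mixtures.
\emph{Annals of Mathematical Statistics}, 32(1):244--248, 1961.

\bibitem{GGTZ1}
I.~Gkioulekas, S.~J. Gortler, L.~Theran, and T.~Zickler.
Determining generic point configurations from unlabeled path or loop lengths.
arXiv:1709.03936, 2017.

\bibitem{GGTZ2}
I.~Gkioulekas, S.~J. Gortler, L.~Theran, and T.~Zickler.
Linear symmetries of the unsquared measurement variety.
arXiv:2007.12649, 2020.

\end{thebibliography}
\end{document}
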